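# Lipschitz convergence rates of inexact Newton-Landweber iteration with sharp semismooth penalty terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin proved that the inexact Newton-Landweber iteration with a $p$-convex penalty converges under the tangential cone condition, a null space condition, and smoothness assumptions on the data space and the linearizations. His theorem gives no rate. Under the same hypotheses we show that the error is $O(\delta)$, where $\delta$ is the noise level, if the solution is a sharp minimizer of the penalty and the penalty is semismooth there. For $\ell^1$-type penalties and an injective linearization at the solution, both properties hold at every sparse solution, and the total number of inner steps is $O(|\log\delta|)$. Range invariance is not assumed, and the data space need not be a Hilbert space. We also prove subsequential convergence without the null space condition. For linear problems with a semismooth penalty, sharpness is necessary for the rate $O(\delta)$ to hold on an open set of initial guesses.

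**Key words.** Nonlinear inverse problems, inexact Newton-Landweber iteration, tangential cone condition, sparsity, sharp minimizers, convergence rates

**AMS subject classifications.** 65J15, 65J20, 47J06

## 1. Introduction

We are concerned with ill-posed equations
$$F(x)=y, \tag{1.1}$$
where $F:\mathcal D(F)\subset X\to Y$ maps a reflexive Banach space $X$ to a Banach space $Y$. Only data $y^\delta$ with $\|y^\delta-y\|\le\delta$ are available. Prior knowledge of the solution, such as sparsity, is encoded in a $p$-convex and possibly non-smooth penalty $\Theta$.

The inexact Newton regularizations of Hanke [8] and Rieder [19] linearize (1.1) at the current iterate and reduce the linearized residual by a fixed factor. Jin [11] performed this reduction by a Landweber iteration with penalty $\Theta$, and stopped the outer iteration by the discrepancy principle. His main result [11, Theorem 3.7] says that the output $x^\delta$ converges, in norm and in Bregman distance, to the solution $x^\dagger$ of least Bregman distance from the initial guess. Besides conditions on the parameters and the initial guess, it requires that $Y$ be uniformly smooth, that the linearizations $L(x)$ depend continuously on $x$ and satisfy the tangential cone condition, and that
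$$\mathcal N(L(x^\dagger))\subset\mathcal N(L(x))\quad\text{for all $x$ in a ball around the initial guess}. \tag{1.2}$$
A unified convergence analysis covering other inner schemes was later given in [17].

Jin's theorem does not estimate the error. Little is known about the cost either. A logarithmic bound on the number of outer steps is recorded in [11, Remark 3.2] for cone constants below $1/3$, but for the inner steps the analysis yields $O(\delta^{-p})$.

Rates have since been obtained for related methods. For nonlinear Landweber iteration with a strongly convex penalty, [12] proves $\|x^\delta-x^\dagger\|=O(\delta^{1/2})$ under a source condition. The paper [13] obtains rates up to the same order for a stochastic variant under variational source conditions. Both need Hilbert data spaces and a range invariance condition, which in [12] reads
$$F'(x)=Q_xF'(x^\dagger),\qquad \|I-Q_x\|\le C\|x-x^\dagger\|. \tag{1.3}$$

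For sparse solutions one hopes for the rate $O(\delta)$. This is known for minimizers of Tikhonov functionals [7], and for injective, weak\*-to-weak continuous linear operators on $\ell^1$ it needs no source condition [4]. The corresponding results for Bregman-type iterations that we know of concern linear problems: see [5] for the augmented Lagrangian method, and [6, 16] for dual gradient methods in finite dimensions.

We obtain this rate for nonlinear problems with Jin's algorithm unchanged. Our results are the following.

1. Assume the hypotheses of [11, Theorem 3.7]. If $x^\dagger$ is sharp and $\Theta$ is semismooth of order $q\in(1,p]$ at $x^\dagger$, as defined in section 3.4, then $\|x^\delta-x^\dagger\|=O(\delta)$. When $q=p$, the algorithm takes $O(|\log\delta|)$ inner steps in total (Theorem 3.8). If the sharpness constant exceeds an explicit threshold, then (1.2), the continuity of $L$ and the smoothness of $Y$ can all be dropped.
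2. For $\ell^1$-type penalties on a Hilbert space and injective $L(x^\dagger)$, every sparse solution has these two properties with $q=p=2$. Every other solution of finite penalty obeys an error bound in terms of its coefficient tails (Corollary 4.1).
3. Under Jin's hypotheses without (1.2), the outputs converge along subsequences to solutions whose distance from $x^\dagger$ is bounded explicitly, and the penalty values converge too. The bound vanishes under (1.2), so this contains Jin's theorem (Theorem 3.6).
4. For linear $F$ and semismooth $\Theta$, sharpness is equivalent to the rate $O(\delta)$ holding for all nearby initial guesses (Theorem 3.9).

Thus, for the sparse solutions in item 2, the exponent $1/2$ of [12, 13] is doubled, and neither (1.3) nor a Hilbert data space is needed. Those papers do not assume sharpness, so their results are not contained in ours. We do not claim the rate $O(\delta)$ for the continuous $L^1$ and total variation penalties on $L^2(\Omega)$, although item 3 applies to them.

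The proof rests on two observations. First, the cone condition by itself implies range invariance up to a defect proportional to the residual, and sharpness absorbs this defect. The outcome is a stability estimate whose constant grows with the accumulated step length. Second, semismoothness turns this estimate into a bound on that same length. The coupling of error and accumulated step length is modelled on the analysis of greedy algorithms in [2] and on finite length arguments of Łojasiewicz type.

Section 2 collects facts from convex analysis. Section 3 contains the algorithm and its analysis. Section 4 treats sparsity penalties and gives operators for which (1.2) or (1.3) fails.

## 2. Preliminaries

All spaces are real, and $X$ is reflexive throughout. Hence $\mathcal N(A)^\perp=\overline{\mathcal R(A^*)}$ for every bounded linear operator $A:X\to Y$. For $s\in Y\setminus\{0\}$ we fix $j(s)\in Y^*$ with $\|j(s)\|=1$ and $\langle j(s),s\rangle=\|s\|$. If $Y$ is uniformly smooth, then $j$ is uniquely determined and continuous on $Y\setminus\{0\}$. We write $B_r(x)$ for closed balls.

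The penalty $\Theta:X\to(-\infty,\infty]$ is always proper, lower semi-continuous and $p$-convex. This means that, for some $p\ge2$ and $c_0>0$,
$$\Theta(\lambda z+(1-\lambda)x)+c_0\lambda(1-\lambda)\|z-x\|^p\le\lambda\Theta(z)+(1-\lambda)\Theta(x) \tag{2.1}$$
for all $x,z\in X$ and $0<\lambda<1$. Its effective domain is denoted by $\mathcal D(\Theta)$. For $\xi\in\partial\Theta(x)$, the Bregman distance satisfies
$$D_\xi\Theta(z,x):=\Theta(z)-\Theta(x)-\langle\xi,z-x\rangle\ge c_0\|z-x\|^p. \tag{2.2}$$

By [20, Corollary 3.5.11], the conjugate $\Theta^*$ is finite and Fréchet differentiable on $X^*$. The point $x=\nabla\Theta^*(\xi)$ is the unique minimizer of $\Theta-\langle\xi,\cdot\rangle$, and the unique point with $\xi\in\partial\Theta(x)$. Adding two copies of (2.2) gives
$$\|\nabla\Theta^*(\bar\xi)-\nabla\Theta^*(\xi)\|\le\big(\|\bar\xi-\xi\|/(2c_0)\big)^{1/(p-1)}.$$

Let $x=\nabla\Theta^*(\xi)$, $\bar x=\nabla\Theta^*(\bar\xi)$ and $z\in\mathcal D(\Theta)$. Then $D_\xi\Theta(z,x)=\Theta(z)+\Theta^*(\xi)-\langle\xi,z\rangle$, which is continuous in $\xi$. Integrating the preceding estimate yields
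$$D_{\bar\xi}\Theta(z,\bar x)-D_\xi\Theta(z,x)\le\langle\bar\xi-\xi,x-z\rangle+\frac{p-1}{p}\Big(\frac{\|\bar\xi-\xi\|^p}{2c_0}\Big)^{\frac1{p-1}}. \tag{2.3}$$
We will also use the three-point identity
$$D_\xi\Theta(\bar x,x)=D_\xi\Theta(z,x)-D_{\bar\xi}\Theta(z,\bar x)+\langle\bar\xi-\xi,\bar x-z\rangle. \tag{2.4}$$
Finally, since $\langle\xi,x-z\rangle\le\Theta(2x-z)-\Theta(x)$, we have
$$D_\xi\Theta(z,x)\le\Theta(z)-2\Theta(x)+\Theta(2x-z). \tag{2.5}$$

## 3. Inexact Newton-Landweber iteration

Fix $\xi_0\in X^*$ and put $x_0=\nabla\Theta^*(\xi_0)$. The first assumption below is in force throughout. The second is used only where stated.

**Assumption 3.1.** There are $\varrho>0$ and $0\le\eta<1$ such that, with $B:=B_{2\varrho}(x_0)$:

(a) $B\subset\mathcal D(F)$, and (1.1) has a solution $\hat x$ with $D_{\xi_0}\Theta(\hat x,x_0)\le c_0\varrho^p$;

(b) there are bounded linear operators $L(x):X\to Y$ with
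$$\|F(\bar x)-F(x)-L(x)(\bar x-x)\|\le\eta\|F(\bar x)-F(x)\|,\qquad x,\bar x\in B.$$

**Assumption 3.2.** $Y$ is uniformly smooth, and $x\mapsto L(x)$ is continuous on $B$.

Both follow from the hypotheses of [11, Theorem 3.7]. By (b), the set $S$ of solutions in $B$ equals $B\cap(\hat x+\mathcal N(L(\hat x)))$, so it is closed and convex. Thus $D_{\xi_0}\Theta(\cdot,x_0)$ has a unique minimizer $x^\dagger$ on $S$. We put
$$A:=L(x^\dagger),\qquad e_0:=D_{\xi_0}\Theta(x^\dagger,x_0),\qquad G(x):=\Theta(x)-\Theta(x^\dagger)-\langle\xi_0,x-x^\dagger\rangle.$$
Since $e_0\le c_0\varrho^p$, we have $B_\varrho(x^\dagger)\subset B$. Condition (b) gives
$$(1-\eta)\|F(x)-y\|\le\|A(x-x^\dagger)\|\le2\|F(x)-y\|,\qquad x\in B. \tag{3.1}$$
As $G\ge0$ on the convex set $S$, dividing (2.1) by $\lambda$ and letting $\lambda\to0$ shows that
$$G(z)\ge c_0\|z-x^\dagger\|^p,\qquad z\in S. \tag{3.2}$$

The following estimate is our substitute for (1.3).

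**Lemma 3.1.** *With $K:=(1+\eta)/(1-\eta)$, we have*
$$\|L(x)h\|\le K\|Ah\|+\frac{2\eta}{\varrho}\|F(x)-y\|\,\|h\|,\qquad x\in B,\ h\in X. \tag{3.3}$$

*Proof.* By homogeneity we may take $\|h\|=\varrho$, so that $z=x^\dagger+h\in B$. Apply (b) with $\bar x=z$ and with $\bar x=x^\dagger$. This gives
$$\|L(x)h-(F(z)-y)\|\le\eta\|F(z)-F(x)\|+\eta\|y-F(x)\|\le\eta\|F(z)-y\|+2\eta\|F(x)-y\|.$$
It remains to use $\|F(z)-y\|\le\|Ah\|/(1-\eta)$. $\square$

By (3.1) and (3.3), there is $b>0$ with $\|L(x)\|\le b$ on $B$. Hence $F$ is Lipschitz continuous on $B$, by (b). Let $\nu\ge0$ be the least number such that
$$\|L(x)h\|\le\nu\|F(x)-y\|\,\|h\|,\qquad x\in B,\ h\in\mathcal N(A). \tag{3.4}$$
Then $\nu\le2\eta/\varrho$, and $\nu=0$ exactly when (1.2) holds on $B$.

### 3.1. The method with noisy data

We suppress the dependence of the iterates on $\delta>0$ and $y^\delta$.

**Algorithm 3.1.** Choose $0<\gamma<1$, $\mu_0,\mu_1>0$, $\tau>1$ and $k_{\max}\in\{1,2,\dots,\infty\}$. For $n=0,1,\dots$ do the following.

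(i) Put $r_n=\|F(x_n)-y^\delta\|$. If $r_n\le\tau\delta$, set $n_\delta=n$ and return $(\xi^\delta,x^\delta)=(\xi_n,x_n)$.

(ii) Otherwise start from $(\xi_{n,0},x_{n,0})=(\xi_n,x_n)$ and compute
$$\begin{aligned}
s_{n,k}&=y^\delta-F(x_n)-L(x_n)(x_{n,k}-x_n),\qquad d_{n,k}=L(x_n)^*j(s_{n,k}),\\
t_{n,k}&=\min\{\mu_0\|d_{n,k}\|^{-p},\mu_1\}\,\|s_{n,k}\|^{p-1},\\
\xi_{n,k+1}&=\xi_{n,k}+t_{n,k}d_{n,k},\qquad x_{n,k+1}=\nabla\Theta^*(\xi_{n,k+1}).
\end{aligned}$$
The minimum is read as $\mu_1$ if $d_{n,k}=0$.

(iii) End the inner iteration at the first $k=k_n\ge1$ for which $\|s_{n,k}\|<\gamma r_n$ or $k=k_{\max}$. Put $(\xi_{n+1},x_{n+1})=(\xi_{n,k_n},x_{n,k_n})$.

For $k_{\max}=\infty$ this is the method of [11], with the duality mapping expressed through $j$. For $k_{\max}=1$ it is the nonlinear Landweber iteration with penalty $\Theta$. As in [11], the parameters are always assumed to satisfy
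$$c_1:=1-\frac\eta\gamma-\frac{1+\eta}{\tau\gamma}-\frac{p-1}{p}\Big(\frac{\mu_0}{2c_0}\Big)^{\frac1{p-1}}>0. \tag{3.5}$$
Such parameters exist for every $\eta<1$. For $z\in S\cap\mathcal D(\Theta)$ we write
$$\Delta_n(z)=D_{\xi_n}\Theta(z,x_n),\qquad e_n=\Delta_n(x^\dagger),\qquad \ell_n=\sum_{k<k_n}t_{n,k},\qquad \Lambda_n=\sum_{i<n}\ell_i.$$
The next lemma is essentially [11, Lemma 3.1].

**Lemma 3.2.** *Algorithm 3.1 stops after finitely many steps, and its iterates lie in $B_\varrho(x^\dagger)$. For $n<n_\delta$ and $z\in S\cap\mathcal D(\Theta)$,*
$$c_2k_nr_n^p\le\ell_nr_n\le c_3\big(\Delta_n(z)-\Delta_{n+1}(z)\big), \tag{3.6}$$
*where $c_2=\gamma^{p-1}\min\{\mu_0b^{-p},\mu_1\}$ and $c_3=1/(c_1\gamma)$.*

*Proof.* Suppose that $x_n\in B$ and $r_n>\tau\delta$, and let $k<k_n$. Then $\|s_{n,k}\|\ge\gamma r_n$. Since
$$L(x_n)(x_{n,k}-z)=-s_{n,k}+\big[y^\delta-F(x_n)-L(x_n)(z-x_n)\big],$$
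condition (b) gives
$$\langle d_{n,k},x_{n,k}-z\rangle\le-\|s_{n,k}\|+\eta r_n+(1+\eta)\delta\le-\Big(1-\frac\eta\gamma-\frac{1+\eta}{\tau\gamma}\Big)\|s_{n,k}\|.$$
The choice of $t_{n,k}$ gives $\|t_{n,k}d_{n,k}\|^{p/(p-1)}\le\mu_0^{1/(p-1)}t_{n,k}\|s_{n,k}\|$. By (2.3), the inner step therefore lowers the Bregman distance to $z$ by at least $c_1t_{n,k}\|s_{n,k}\|\ge t_{n,k}r_n/c_3$.

Taking $z=x^\dagger$ and using (2.2), we see inductively that all iterates lie in $B_\varrho(x^\dagger)$. Moreover $t_{n,k}r_n\ge c_2r_n^p>c_2\delta^p$, so there are only finitely many steps. Summation over $k$ gives (3.6). $\square$

We next measure how far $\xi_n-\xi_0$ departs from $\mathcal R(A^*)$. Set
$$c_4=\frac{4\eta c_3}{\varrho},\qquad c_5=4Kc_3+4\varrho c_4,\qquad \theta=2c_3\nu e_0,\qquad \bar\theta=c_4e_0.$$
Thus $\theta\le\bar\theta$, and $\theta=0$ under (1.2).

**Lemma 3.3.** *Let $0\le m\le n\le n_\delta$ and $z\in S\cap\mathcal D(\Theta)$. Then*
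$$|\langle\xi_n-\xi_m,h\rangle|\le K(\Lambda_n-\Lambda_m)\|Ah\|+c_4\big(\Delta_m(z)-\Delta_n(z)\big)\|h\|,\qquad h\in X, \tag{3.7}$$
$$|\langle\xi_n-\xi_0,h\rangle|\le\theta\|h\|,\qquad h\in\mathcal N(A). \tag{3.8}$$
*If $\|F(x_n)-y\|\le2r_i$ for $m\le i<n$, which is the case when $n=n_\delta$, then*
$$|\langle\xi_n-\xi_m,x_n-z\rangle|\le c_5\big(\Delta_m(z)-\Delta_n(z)\big). \tag{3.9}$$

*Proof.* For $i<n_\delta$ we have $\xi_{i+1}-\xi_i=L(x_i)^*v_i$ with $\|v_i\|\le\ell_i$, and $\|F(x_i)-y\|\le2r_i$. By (3.3),
$$|\langle\xi_{i+1}-\xi_i,h\rangle|\le K\ell_i\|Ah\|+\frac{4\eta}{\varrho}\ell_ir_i\|h\|.$$
Summing and using (3.6) proves (3.7). The same argument with (3.4) proves (3.8).

For (3.9), take $h=x_n-z$ in (3.7). Then $\|h\|\le4\varrho$, and (3.1) gives $\|Ah\|=\|A(x_n-x^\dagger)\|\le4r_i$ for $m\le i<n$. Now apply (3.6). Finally, $\|F(x_{n_\delta})-y\|\le2\tau\delta<2r_i$ for every $i<n_\delta$. $\square$

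### 3.2. The limit of vanishing noise

For data $y^{\delta_l}$ with $\delta_l\to0$, we mark the quantities of the algorithm by a superscript $l$. The treatment of the inner indices below follows [8, 11], and the Cauchy argument follows [9, 14].

**Lemma 3.4.** *Let Assumption 3.2 hold and let $\delta_l\to0$. After passing to a subsequence, there is $x_*\in S\cap\mathcal D(\Theta)$ with the following property. For every $\varepsilon>0$ there is $m$ such that $m\le n_{\delta_l}$ and $\Delta_m^l(x_*)\le\varepsilon$ for large $l$, and $\xi_0^l,\dots,\xi_m^l$ converge in norm as $l\to\infty$.*

*Proof.* Suppose that $n\le n_{\delta_l}$ for large $l$ and that $\xi_n^l\to\bar\xi_n$. This is true for $n=0$. Then $x_n^l\to\bar x_n:=\nabla\Theta^*(\bar\xi_n)$ and $r_n^l\to\bar r_n:=\|F(\bar x_n)-y\|$. If $\bar r_n=0$, the lemma holds with $x_*=\bar x_n$ and $m=n$.

If $\bar r_n>0$, then $n<n_{\delta_l}$ for large $l$, and $k_n^l$ is bounded by (3.6). Pass to a subsequence on which $k_n^l$ is constant. For $k<k_n^l$ we have $\|s_{n,k}^l\|\ge\gamma r_n^l$, so these residuals stay away from zero. Each inner step therefore depends continuously on its input. It follows that $\xi_{n+1}^l$ and $\ell_n^l$ converge.

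Suppose that this induction never ends. A diagonal subsequence then gives limits $(\bar\xi_n,\bar x_n)$ with $\bar r_n>0$ for all $n$. The limits inherit (3.6) and (3.7), and hence also (3.9). In particular, $\bar e_n=D_{\bar\xi_n}\Theta(x^\dagger,\bar x_n)$ decreases to some $\bar e_\infty$, and $\bar r_n\to0$.

There are thus infinitely many $n$ with $\bar r_n=\min_{i\le n}\bar r_i$. For such $n$ and any $m\le n$, (2.4) and (3.9) give
$$D_{\bar\xi_m}\Theta(\bar x_n,\bar x_m)\le(1+c_5)(\bar e_m-\bar e_\infty).$$
By (2.2), these $\bar x_n$ form a Cauchy sequence. Its limit $x_*$ lies in $S$. By lower semi-continuity,
$$\lim_{l\to\infty}\Delta_m^l(x_*)=D_{\bar\xi_m}\Theta(x_*,\bar x_m)\le(1+c_5)(\bar e_m-\bar e_\infty).$$
Hence $x_*\in\mathcal D(\Theta)$, and the right side tends to zero as $m\to\infty$. $\square$

We call a number $\kappa>0$ *admissible* if one of the following holds:

(I) Assumption 3.2 is satisfied and $\kappa>\theta$;

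(II) $\kappa>\bar\theta$.

Under the hypotheses of [11, Theorem 3.7], every $\kappa>0$ is admissible.

**Lemma 3.5.** *Let $\kappa$ be admissible. There are $\kappa_0\in(0,\kappa]$, $R_0\ge0$ and $\delta_0>0$ such that, for all data with $\delta\le\delta_0$,*
$$|\langle\xi_n-\xi_0,h\rangle|\le(R_0+K\Lambda_n)\|Ah\|+(\kappa-\kappa_0)\|h\|,\qquad n\le n_\delta,\ h\in X. \tag{3.10}$$

*Proof.* In case (II), (3.7) gives the claim for all $\delta$, with $R_0=0$ and $\kappa_0=\kappa-\bar\theta$.

In case (I), put $\kappa_0=(\kappa-\theta)/4$. If the claim is false, then for every $l$ there are data with $\delta_l\le1/l$ for which (3.10) fails with $R_0=l$. Apply Lemma 3.4 and choose $m$ so that $c_4\Delta_m^l(x_*)\le\kappa_0$ for large $l$.

For $n\le m$, the limit $\bar\xi_n$ satisfies (3.8). By the Hahn-Banach theorem, $\bar\xi_n-\xi_0$ is within distance $\theta$ of $\mathcal N(A)^\perp=\overline{\mathcal R(A^*)}$. Hence there are $w_0,\dots,w_m\in Y^*$ such that, for large $l$,
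$$\|\xi_n^l-\xi_0-A^*w_n\|\le\theta+2\kappa_0,\qquad n\le m.$$
For $m<n\le n_{\delta_l}$, we combine the estimate at index $m$ with (3.7), taking $z=x_*$. Since $\theta+3\kappa_0=\kappa-\kappa_0$, inequality (3.10) holds for all large $l$ with $R_0=\max_{n\le m}\|w_n\|$. This is a contradiction. $\square$

### 3.3. Convergence

We first extend [11, Theorem 3.7]. Convergence of the penalty values was obtained for iterated Tikhonov regularization in [15].

**Theorem 3.6.** *Let Assumptions 3.1 and 3.2 and (3.5) hold. Every sequence of data with $\delta\to0$ has a subsequence along which*
$$\|x^\delta-x_*\|\to0,\qquad D_{\xi^\delta}\Theta(x_*,x^\delta)\to0,\qquad \Theta(x^\delta)\to\Theta(x_*)$$
*for some solution $x_*$ with*
$$\|x_*-x^\dagger\|\le\big(\theta/(2c_0)\big)^{1/(p-1)}.$$
*If (1.2) holds on $B$, the three limits hold as $\delta\to0$ with $x_*=x^\dagger$.*

*Proof.* Take the subsequence and the point $x_*$ from Lemma 3.4, and let $m$ correspond to $\varepsilon>0$. By monotonicity, $D_{\xi^\delta}\Theta(x_*,x^\delta)\le\varepsilon$ for large $l$. This proves the first two limits. By (3.9),
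$$|\Theta(x_*)-\Theta(x^\delta)|\le(1+c_5)\Delta_m^l(x_*)+\|\xi_m^l\|\,\|x_*-x^\delta\|.$$
The upper limit of the right side is at most $(1+c_5)\varepsilon$, which proves the third.

Put $h=x_*-x^\dagger\in\mathcal N(A)$. Expanding the Bregman distances gives
$$G(x_*)+D_{\xi^\delta}\Theta(x^\dagger,x^\delta)=D_{\xi^\delta}\Theta(x_*,x^\delta)+\langle\xi^\delta-\xi_0,h\rangle.$$
Using (2.2), (3.2) and (3.8), we obtain $2c_0\|h\|^p\le\theta\|h\|$ in the limit. Under (1.2) we have $\theta=0$, so $x_*=x^\dagger$ for every sequence of data. $\square$

### 3.4. Rates of convergence

We consider the inequality
$$\kappa\|x-x^\dagger\|\le G(x)+R\|A(x-x^\dagger)\|+\sigma,\qquad x\in X, \tag{3.11}$$
with $\kappa>0$ and $R,\sigma\ge0$. It is a variational inequality in the spirit of [1, 10], and section 4.1 shows that it holds automatically for $\ell^1$-type penalties and injective $A$. We call $x^\dagger$ *$\kappa$-sharp* if (3.11) holds with $\sigma=0$ and some $R$, and *sharp* if this is so for some $\kappa>0$. See [3] for the role of sharp minimizers in variational recovery.

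In analogy with [18], we call $\Theta$ *semismooth of order $q\in(1,p]$* at $x^\dagger$ if
$$D_\xi\Theta(x^\dagger,x)\le C\|x-x^\dagger\|^q$$
for all $x$ near $x^\dagger$ and all $\xi\in\partial\Theta(x)$. For general $\Theta$, define
$$\psi(t)=\sup\big\{\min\{e_0,D_\xi\Theta(x^\dagger,x)\}:\ \xi\in\partial\Theta(x),\ \|x-x^\dagger\|\le t\big\},$$
$$\omega(\sigma)=\min\Big\{\log\Big(1+\frac{e_0}{\sigma}\Big),\ \int_0^\infty\frac{(\psi(t)-2\sigma)_+}{t^2}\,dt\Big\}.$$
Here $\sup\emptyset=0$, and the logarithm is read as $\infty$ when $\sigma=0$.

**Theorem 3.7.** *Let Assumption 3.1 and (3.5) hold, and let $\kappa$ be admissible. There are $C,\delta_0>0$ such that, for every pair $(R,\sigma)$ satisfying (3.11) and all data with $\delta\le\delta_0$,*
$$\|x^\delta-x^\dagger\|+D_{\xi^\delta}\Theta(x^\dagger,x^\delta)+|\Theta(x^\delta)-\Theta(x^\dagger)|\le C\big(\sigma+(1+R)\exp(C\omega(\sigma))\,\delta\big).$$

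*Proof.* Take $\kappa_0$, $R_0$ and $\delta_0$ from Lemma 3.5, and set
$$h_n=x_n-x^\dagger,\qquad E_n=e_n+\kappa_0\|h_n\|,\qquad M_n=1+R+R_0+K\Lambda_n.$$
The constants $C$ below do not depend on $R$, $\sigma$ or the data. By definition,
$$e_n+G(x_n)=\langle\xi_n-\xi_0,h_n\rangle. \tag{3.12}$$
We bound the right side by (3.10), and $G(x_n)$ from below by (3.11). Together with (3.1), this gives
$$E_n\le\sigma+M_n\|Ah_n\|\le\sigma+4M_n\max\{r_n,\delta\},\qquad n\le n_\delta. \tag{3.13}$$

We now use (3.13) to control $M_n$ itself. Let $m$ be the first index in $\{0,\dots,n_\delta\}$ with $e_m\le2\sigma$, and let $m=n_\delta$ if there is none. For $n<m$ we have $E_n>2\sigma$, so (3.13) implies $E_n\le8M_nr_n$. By (3.6),
$$M_{n+1}-M_n=K\ell_n\le Kc_3\frac{e_n-e_{n+1}}{r_n}\le8Kc_3M_n\frac{e_n-e_{n+1}}{E_n}.$$
Therefore
$$M_m\le M_0\exp\Big(8Kc_3\sum_{n<m}\frac{e_n-e_{n+1}}{E_n}\Big).$$

The term $n=m-1$, if present, is at most $1$. For $n\le m-2$, the intervals $(e_{n+1},e_n]$ are disjoint subsets of $(2\sigma,e_0]$. Since $E_n\ge e_n$, comparison with $\int dt/t$ bounds the sum of these terms by $\log(1+e_0/\sigma)$. Furthermore, the intervals with $\|h_n\|\le t$ lie in $(2\sigma,\psi(t)]$. Since $1/E_n\le\kappa_0^{-1}\int_{\|h_n\|}^\infty t^{-2}dt$, we also have
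$$\sum_{n\le m-2}\frac{e_n-e_{n+1}}{E_n}\le\frac1{\kappa_0}\int_0^\infty\sum_{\substack{n\le m-2\\ \|h_n\|\le t}}(e_n-e_{n+1})\,\frac{dt}{t^2}\le\frac1{\kappa_0}\int_0^\infty\frac{(\psi(t)-2\sigma)_+}{t^2}\,dt.$$
The two bounds together yield
$$M_m\le C(1+R)\exp(C\omega(\sigma)). \tag{3.14}$$

If $m<n_\delta$, then $e_m\le2\sigma$, and (3.6) gives
$$\delta(M_{n_\delta}-M_m)\le K\sum_{m\le n<n_\delta}\ell_nr_n\le2Kc_3\sigma.$$
This inequality is trivial if $m=n_\delta$. In either case (3.13) shows that $E_{n_\delta}\le C(\sigma+M_m\delta)$. By (3.10) and (3.12), $|G(x^\delta)|$ obeys a bound of the same form. So does $|\Theta(x^\delta)-\Theta(x^\dagger)|$, which is at most $|G(x^\delta)|+\|\xi_0\|\,\|h_{n_\delta}\|$. The result now follows from (3.14). $\square$

We can now prove the main result. Let $I_\delta=\sum_{n<n_\delta}k_n$ be the total number of inner steps.

**Theorem 3.8.** *Let Assumption 3.1 and (3.5) hold. Suppose that $x^\dagger$ is $\kappa$-sharp for an admissible $\kappa$, and that $\Theta$ is semismooth of order $q\in(1,p]$ at $x^\dagger$. Then there are $C,\delta_0>0$ such that, for all data with $\delta\le\delta_0$,*
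$$\|x^\delta-x^\dagger\|+|\Theta(x^\delta)-\Theta(x^\dagger)|\le C\delta,\qquad D_{\xi^\delta}\Theta(x^\dagger,x^\delta)\le C\delta^q,\qquad \Lambda_{n_\delta}\le C,$$
*and*
$$I_\delta\le\begin{cases}C(1+|\log\delta|),&q=p,\\ C\delta^{q-p},&q<p.\end{cases}$$

*Proof.* Semismoothness gives $\psi(t)\le\min\{e_0,Ct^q\}$ for all $t>0$. Since $q>1$, it follows that $\omega(0)<\infty$.

Run the preceding proof with $\sigma=0$. For $n<n_\delta$ we have $x_n\ne x^\dagger$, and hence $e_n>0$. Thus $m=n_\delta$, and (3.14) bounds $M_{n_\delta}$ and $\Lambda_{n_\delta}$ independently of the data. By (3.13),
$$\|h_n\|\le C\max\{r_n,\delta\},\qquad e_n\le C\max\{r_n,\delta\}^q,\qquad n\le n_\delta.$$
Together with Theorem 3.7, this proves the error estimates.

For $n<n_\delta$ we obtain $\max\{e_n^{p/q},\delta^p\}\le Cr_n^p$. Hence, by (3.6),
$$I_\delta\le C\sum_{n<n_\delta}\frac{e_n-e_{n+1}}{\max\{e_n^{p/q},\delta^p\}}\le C\int_0^{e_0}\frac{dt}{\max\{t^{p/q},\delta^p\}}.$$
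Splitting the integral at $t=\delta^q$ gives the stated bounds. $\square$

**Remark 3.1.** In case (II), Theorems 3.7 and 3.8 use neither Assumption 3.2 nor (1.2). They then apply to data in $L^1$ or $L^\infty$ and to discontinuous families $L(x)$.

We conclude the section with a converse.

**Theorem 3.9.** *Let Assumption 3.1 and (3.5) hold.*

(i) *Let $z\in S\cap\mathcal D(\Theta)$ and $q>1$. Suppose that $D_{\xi^\delta}\Theta(z,x^\delta)=O(\delta^q)$ for the data $y^\delta=y$. Then $\partial\Theta(z)\ne\emptyset$.*

(ii) *Let $F=A$ be bounded and linear, with $L(x)\equiv A$, and let $\Theta$ be semismooth of some order at $x^\dagger$. Then $x^\dagger$ is sharp if and only if the algorithm, started from any point in some neighborhood of $\xi_0$, approximates this same $x^\dagger$ with error $O(\delta)$. The implied constant may depend on the starting point.*

*Proof.* (i) For these data the iterates do not depend on $\delta$. Put $\delta_i=2^{-i}$. By (3.6),
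$$\Lambda_{n_{\delta_{i+1}}}-\Lambda_{n_{\delta_i}}\le\frac{c_3\,\Delta_{n_{\delta_i}}(z)}{\delta_{i+1}}=O(2^{-i(q-1)}).$$
Thus $\sum_n\ell_n<\infty$. Recall that $\xi_{n+1}-\xi_n=L(x_n)^*v_n$ with $\|v_n\|\le\ell_n$. Hence $\xi^{\delta_i}$ converges to some $\xi_\infty$, and $\nabla\Theta^*(\xi_\infty)=\lim_i x^{\delta_i}=z$. This means that $\xi_\infty\in\partial\Theta(z)$. If $L(x)\equiv A$, we obtain in addition $\xi_\infty-\xi_0=A^*\sum_nv_n$.

(ii) Assumption 3.1 holds for every starting point, with $\eta=0$ and $\varrho$ large. Thus $\bar\theta=0$. If $x^\dagger$ is $\kappa$-sharp and $\xi_0$ is moved by at most $\kappa/2$, then (3.11) still holds with $\kappa/2$ and $\sigma=0$. In particular $x^\dagger$ remains the minimizing solution, and Theorem 3.8 applies.

Conversely, suppose that the rate holds for all starting points in an open ball $U$ centered at $\xi_0$. By semismoothness and the proof of (i), $U$ is covered by the increasing sets
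$$Z_k=\partial\Theta(x^\dagger)+\{A^*w:\|w\|\le k\},\qquad k=1,2,\dots$$
Each $Z_k$ is convex. It is also closed, being the sum of a weak\*-closed set and a weak\*-compact set.

By Baire's theorem, some $Z_k$ contains a ball $B_{2\kappa}(\xi_0+\zeta)\subset U$ with $\kappa>0$. Increase $k$ so that $\xi_0-\zeta\in Z_k$. Convexity then gives $B_\kappa(\xi_0)\subset Z_k$. The subgradient inequality now shows that
$$G(x)\ge\langle\zeta',x-x^\dagger\rangle-k\|A(x-x^\dagger)\|\qquad\text{whenever }\|\zeta'\|\le\kappa.$$
Taking the supremum over $\zeta'$ proves that $x^\dagger$ is $\kappa$-sharp. $\square$

## 4. Examples

### 4.1. Sparsity promoting penalties

Let $X$ be a Hilbert space. Let $W_1,W_2,\dots$ be linear maps from $X$ to finite-dimensional Euclidean spaces, with $\|W_i\|\le c_W$. For $\beta>0$ consider
$$\Theta(x)=\frac1{2\beta}\|x\|^2+\Phi(x),\qquad \Phi(x)=\sum_i|W_ix|, \tag{4.1}$$
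and assume that $\|x\|\le c_\Phi\Phi(x)$ for all $x$. Here $p=2$ and $c_0=1/(2\beta)$. This class contains the $\ell^1$ norm of the coefficients in an orthonormal basis or a frame, and group sparsity penalties. By the discrete Sobolev inequality, it also contains the isotropic total variation on $\ell^2(\mathbb Z^2)$.

Suppose that $A$ is injective. For $N\ge1$, let $\sigma_N,\alpha_N\ge0$ be any numbers such that
$$\sum_{i>N}|W_ix^\dagger|\le\sigma_N,\qquad \sum_{i\le N}|W_ih|\le\alpha_N\|Ah\|+\tfrac18\Phi(h)\quad(h\in X). \tag{4.2}$$
A finite $\alpha_N$ always exists. Indeed, $\mathcal R(A^*)$ is dense, so each of the finitely many components of $W_1,\dots,W_N$ is arbitrarily close to a functional $A^*w$. This use of injectivity is due to Flemming and Gerth [4].

**Corollary 4.1.** *Let $\Theta$ be as in (4.1), let Assumptions 3.1 and 3.2 and (3.5) hold, and let $A$ be injective.*

(i) *If $W_ix^\dagger=0$ for all but finitely many $i$, then*
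$$\Phi(x^\delta-x^\dagger)=O(\delta),\qquad D_{\xi^\delta}\Theta(x^\dagger,x^\delta)=O(\delta^2),\qquad I_\delta=O(|\log\delta|).$$

(ii) *In general, there are $C,\delta_0>0$ such that, for all $\delta\le\delta_0$, all $N$ and all choices in (4.2),*
$$\Phi(x^\delta-x^\dagger)\le C\Big(\sigma_N+(1+\alpha_N)\min\big\{\exp(CN),(1+1/\sigma_N)^C\big\}\,\delta\Big).$$

(iii) *Let $W_ix=\langle x,\phi_i\rangle$ for an orthonormal basis $\{\phi_i\}$. Then $D_{\xi^\delta}\Theta(x^\dagger,x^\delta)=O(\delta^q)$ holds for some $q>1$, uniformly in the data, if and only if $x^\dagger$ has finitely many nonzero coefficients.*

*Proof.* Injectivity gives $\theta=0$, so every $\kappa>0$ is admissible. Let $x\in\mathcal D(\Theta)$ and $h=x-x^\dagger$. Splitting the sum at $N$, as in [1], we find
$$\Phi(x)-\Phi(x^\dagger)\ge\Phi(h)-2\sum_{i\le N}|W_ih|-2\sigma_N\ge\tfrac34\Phi(h)-2\alpha_N\|Ah\|-2\sigma_N.$$
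Choose $w\in Y^*$ with $\|x^\dagger/\beta-\xi_0-A^*w\|\le1/(4c_\Phi)$. Since $G(x)\ge\Phi(x)-\Phi(x^\dagger)+\langle x^\dagger/\beta-\xi_0,h\rangle$, we obtain
$$\tfrac12\Phi(h)\le G(x)+(2\alpha_N+\|w\|)\|Ah\|+2\sigma_N. \tag{4.3}$$
Thus (3.11) holds with $\kappa=1/(2c_\Phi)$, $R=2\alpha_N+\|w\|$ and $\sigma=2\sigma_N$.

Next, for Euclidean vectors $a\ne0$ and $v$,
$$|a|-2|a+v|+|a+2v|\le2\min\{|a|,|v|^2/|a|\}.$$
The first bound is the triangle inequality. For the second, the parallelogram law bounds the left side by
$$2\sqrt{|a+v|^2+|v|^2}-2|a+v|\le\frac{2|v|^2}{|v|+|a+v|}\le\frac{2|v|^2}{|a|}.$$
The left side vanishes when $a=0$. With $a_i=|W_ix^\dagger|$, inequality (2.5) therefore gives, for $\xi\in\partial\Theta(x)$,
$$D_\xi\Theta(x^\dagger,x)\le\frac{\|h\|^2}{\beta}+2\sum_{i\le N,\ a_i>0}\min\Big\{a_i,\frac{c_W^2\|h\|^2}{a_i}\Big\}+2\sigma_N. \tag{4.4}$$
Since $\int_0^\infty\min\{a,ct^2\}\,t^{-2}dt=2\sqrt{ac}$, it follows that
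$$\omega(2\sigma_N)\le2\sqrt{e_0/\beta}+4c_WN.$$
By definition we also have $\omega(2\sigma_N)\le\log(1+e_0/(2\sigma_N))$. Theorem 3.7 now bounds $|G(x^\delta)|$ by the right side in (ii). Then (4.3) and $\|A(x^\delta-x^\dagger)\|\le4\tau\delta$ prove (ii).

In (i) we may take $\sigma_N=0$ for some $N$. Then (4.3) gives sharpness, and (4.4) gives semismoothness of order $2$. The assertions follow from Theorem 3.8 and (ii).

In (iii), every $\xi\in\partial\Theta(x^\dagger)$ satisfies $|\langle\xi,\phi_i\rangle|\ge1$ whenever $\langle x^\dagger,\phi_i\rangle\ne0$. So $\partial\Theta(x^\dagger)$ is empty unless there are only finitely many such $i$. Now use Theorem 3.9(i) and part (i). $\square$

**Remark 4.1.** For linear Tikhonov regularization, [4] gives a bound of the form $\inf_N(\sigma_N+\alpha_N\delta)$. The bound in (ii) has an extra factor, and we do not claim that it is optimal in general. It gives a Hölder rate when $\sigma_N$ decays and $\alpha_N$ grows polynomially. When $\sigma_N\sim N^{-a}$ and $\alpha_N\sim\exp(cN)$, both bounds give $O(|\log\delta|^{-a})$.

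### 4.2. Normalized measurements

Let $X=Y=\ell^2$, $\Phi=\|\cdot\|_{\ell^1}$ and $\xi_0=x_0=0$. Fix a finitely supported $z$, and choose $\varrho>0$ with $\Theta(z)\le\varrho^2/(2\beta)$. For a bounded linear operator $T\ne0$ and $g\in\ell^2$ with $6\varrho\|g\|<1$, put
$$F(x)=\frac{Tx}{u(x)},\qquad u(x)=1+\langle g,x\rangle,\qquad y=F(z).$$
Then $F'(x)h=(Th-\langle g,h\rangle F(x))/u(x)$, and
$$F(\bar x)-F(x)-F'(x)(\bar x-x)=-\frac{\langle g,\bar x-x\rangle}{u(x)}\big(F(\bar x)-F(x)\big).$$
Assumptions 3.1 and 3.2 therefore hold with $L=F'$ and $\eta=4\varrho\|g\|/(1-2\varrho\|g\|)<1$. The map $Ph=h+\langle g,h\rangle z$ is an isomorphism because $u(z)\ne0$, and
$$u(x)F'(x)Ph=Th+u(z)\langle g,h\rangle\big(y-F(x)\big). \tag{4.5}$$

*Failure of range invariance.* Let $T$ be any injective compact operator, and take $g\notin\mathcal R(T^*)$. By (4.5), $F'(z)$ is injective, so $x^\dagger=z$. For parameters satisfying (3.5), Corollary 4.1 gives the error $O(\delta)$ after $O(|\log\delta|)$ inner steps, however fast the singular values of $T$ decay.

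On the other hand, suppose that $F'(x)=Q_xF'(z)$ with $Q_x$ bounded, for some $x\in B\setminus\{z\}$. Then (4.5) gives $|\langle g,h\rangle|\le C\|Th\|$ for all $h$, which forces $g\in\mathcal R(T^*)$. Thus (1.3) fails at every such $x$, and the rate theorems of [12] do not apply.

*Failure of the null space condition.* Let $z=(1,0,0,\dots)$ and $Tx=(x_1,x_3/3,x_4/4,\dots)$, and take $g$ with $g_2\ne0$. Applying (4.5) to the second unit vector shows that (1.2) fails at $z$. We have
$$\|h\|\le\Theta(z+h)-\Theta(z)+(2+1/\beta)\|Th\|,\qquad \|Th\|\le u(z)\|F'(z)h\|+\|g\|\,\|y\|\,\|h\|.$$
For small $\|g\|$, these inequalities show that $x^\dagger=z$ and that it is $\frac12$-sharp.

Fix parameters satisfying (3.5) with $\eta=0$. They continue to satisfy it for small $\|g\|$, and $\bar\theta\to0$ as $g\to0$. Hence $\kappa=\frac12$ is admissible for small $\|g\|$. Theorem 3.8 then gives the error $O(\delta)$ after $O(|\log\delta|)$ inner steps, for a problem that [11, Theorem 3.7] does not cover.
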